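# A Loss Threshold for Timeout Recovery in Peer-to-Peer Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the Markov randomized incremental subgradient method, an estimate follows a Metropolis random walk on a connected network of $N$ nodes. Johansson, Rabi and Johansson suggested replacing lost estimates by letting any node that has been idle for $T$ steps restart from its local estimate. We ask how much loss this rule tolerates when all nodes use the same timeout and every step is lost independently with the same probability $p$. For $T>2N$, the rule minimizes a weighted sum of the node costs, up to a time-averaged error proportional to the stepsize. Let $K$ be the largest second moment of the return times. For small $p$ and long timeouts, the weights are asymptotically uniform on every network if $p\log^2(1/p)=o(N/K)$. This condition is sharp up to the logarithmic factor on networks with one sufficiently remote node. For $p=N^{-\gamma}$ and $T\ge N^3$, the critical exponent is 2. If $\gamma>2$, the weights are asymptotically uniform on every network. If $1<\gamma<2$, there are networks in which $o(N)$ nodes receive weight $1-o(1)$, and one node suffices if $1<\gamma<3/2$.

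## I. INTRODUCTION

An algorithm that passes a single estimate around a network stops when that estimate is lost. For their Markov randomized incremental subgradient method (MRISM), Johansson, Rabi and Johansson [9, Section III] proposed a remedy without analyzing it: a node that has waited too long puts its own local estimate into circulation.

The rule looks neutral when losses and timeouts are the same everywhere. However, the node that is hardest to reach tends to have the oldest timer. It restarts first, and its estimate overwrites all the others. Work done elsewhere then survives only if it is carried back to that node before the next loss. This paper determines the loss rate at which this effect begins, and shows that it can hand the whole objective to one sensor.

### A. Problem Formulation

The nodes of a connected graph $\mathcal G=(\mathcal V,\mathcal E)$, with $|\mathcal V|=N\ge2$, wish to solve

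$$\underset{\theta\in\Theta}{\text{minimize}}\quad\sum_{j\in\mathcal V}q_j(\theta),\tag{1}$$

where the convex cost $q_j$ is known only to node $j$. Estimates move according to the symmetric Metropolis matrix $P$. It has $P_{ij}=\min\{1/d_i,1/d_j\}$ on edges, where $d_i$ is the degree of node $i$, and the remaining mass on the diagonal.

Let $R_j$ be the first time $t\ge1$ at which the walk is at $j$. Without losses, the error bound of [9] is proportional to

$$K=\max_j\mathbb E_j[R_j^2].$$

With losses and timeouts, the network will be shown to minimize $q_\mu=\sum_j\mu_jq_j$ for a probability vector $\mu=\mu(\mathcal G,p,T)$. A nonuniform $\mu$ gives a bias that no reduction of the stepsize removes. Our question is for which $p$ the weights are close to $1/N$.

### B. Related Work

The lossless method is analyzed in [9], [10], [13], [5] and [7]. Egger et al. [6] maintain a population of walks by duplication, and our loss model is one of those they simulate.

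The closest work is that of Chen et al. [3], whose Create-If-Late algorithm is a randomized form of the timeout rule. They consider a malicious node that destroys walks, and study the population size and the resulting shift of the optimum. The idea of following a parent–child chain of walks appears there and in [4]. For the duplication rule of [4], the weights are identified with the quasi-stationary distribution of one walk. Under uniform loss that distribution is uniform for every $p$, so it does not reveal the bias found here, which comes from competition between timers. To our knowledge, no earlier work gives a loss threshold for the accuracy of the timeout rule.

The tendency of ancestral lines to concentrate in small source regions is familiar in population genetics; see, for example, [8].

### C. Outline

Section II defines the weights and proves that they are nearly uniform below the threshold. Section III shows what happens at and above it. Section IV gives examples, and Section V concludes the paper.

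## II. PEER-TO-PEER OPTIMIZATION WITH TIMEOUTS

We call an estimate in circulation a *token*. Initially there is no token, all local estimates $\phi(j)$ equal $\theta_0\in\Theta$, and the timers are set to expire at arbitrary slots in $\{1,\dots,T\}$. We write $\phi_k(j)$ for the local estimate after slot $k$.

**Algorithm 1** MRISM with timeouts, at node $j$ in slot $k$.

1. If no token arrives and the last update at $j$ was in slot $k-T$, create a token carrying $\phi(j)$.
2. Update each token present by $\theta:=\mathcal P_\Theta\{\theta-\alpha g_j(\theta)\}$.
3. If there was an update, store its result as $\phi(j)$, choosing uniformly if there were several.
4. Send each token to an independent random node drawn from row $j$ of $P$.

*Assumption 1:* a) The set $\Theta$ is convex and compact, and each $q_j$ is convex with a subgradient $g_j$ satisfying $|g_j|\le C$ on $\Theta$. b) After each update, the token is lost independently with probability $p\in(0,1)$. This also applies to self-transitions. c) All nodes use the same timeout $T>2N$.

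Assumption 1 is in force throughout. The *parent* of an update is the previous update of the same token. For the first update of a token, it is the update stored at the node that created the token, if there is one. Note that at most $N$ tokens are born in any $T$ consecutive slots.

We number the tokens in order of birth. Each receives an infinite $P$-walk from its birthplace and an independent geometric lifetime $\zeta\ge1$ of mean $1/p$. The time and place of a birth are determined by the walks and lifetimes of the earlier tokens. Given these, the new walk and lifetime are fresh.

### A. Preliminaries

Asymptotic statements refer to sequences of instances with $p\to0$ and $N\le1/p$. Put

$$\Lambda=\log(1/p).$$

A quantity is *negligible* if it is $O(p^c)$ for every fixed $c$. Our bounds are uniform over starting states, so a union of $p^{-O(1)}$ negligible events is negligible.

We need two lemmas about a single walk. Let $H_j=\max_i\mathbb E_i[R_j]$, and let $h_j$ be the mean time to reach $j$ from a uniform start. Let $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N$ be the eigenvalues of $P$, with orthonormal eigenvectors $\psi_l$. The first lemma collects known facts.

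*Lemma 2:* For all nodes $i,j$ the following hold.

a) $h_j=N\sum_{l\ge2}\psi_l(j)^2/(1-\lambda_l)$ and $\mathbb E_j[R_j^2]=N(2h_j+1)$.

b) $N\le H_j\le K/N\le12N^2$ and $1/(1-\lambda_2)\le H_j$.

c) $\mathbb E_i[R_j^m]\le m!\,\mathbb E_i[R_j]H_j^{m-1}$ for $m\ge1$. Hence $\mathbb P_i(R_j>t)\le2e^{-t/(2H_j)}$.

*Proof:* Part a) and Kac's moment bound in c) are standard [1]. For b), we have $\mathbb E_j[R_j]=N$. For $i\ne j$ we have $\mathbb E_i[R_j]=N(Z_{jj}-Z_{ij})\le2\max_lh_l$, because the pseudoinverse $Z$ of $I-P$ is positive semidefinite.

The degrees along a shortest path sum to at most $3N$, so the commute time identity gives $\mathbb E_i[R_j]\le6N^2$; compare [12]. Finally, let $Q$ be $P$ without row and column $j$. By interlacing, its largest eigenvalue is at least $\lambda_2$, so $1/(1-\lambda_2)\le\|(I-Q)^{-1}\|_\infty\le H_j$. ■

The second lemma concerns visit counts.

*Lemma 3:* Let $\tau=\lceil(K/N)\Lambda^2\rceil$ and $\eta=\Lambda^{-1/4}$. Except with negligible probability, the first $\tau$ positions of a $P$-walk include every node between $(1-\eta)\tau/N$ and $(1+\eta)\tau/N$ times.

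*Proof:* The return times to $j$ are IID with mean $N$. By Lemma 2c) and Bernstein's inequality [2, Section 2.8], a sum of $m$ of them differs from $mN$ by more than $x$ with probability at most

$$2\exp\left(-\frac{x^2}{4mNH_j+2H_jx}\right).$$

Take $x=\eta\tau/4$ and $m=(1\pm\eta)\tau/N+O(1)$. The bound is then $\exp(-\Omega(\Lambda^{3/2}))$. By Lemma 2c), the first visit occurs by time $\eta\tau/4$ except with negligible probability. Since $N=o(\eta\tau)$, the claim follows. ■

### B. Convergence

We first identify the problem that Algorithm 1 solves. The argument adapts the return-time analysis of [9] to renewals of the whole network.

*Theorem 4:* With probability 1, there is exactly one maximal infinite sequence of updates in which each is the parent of the next. We call it the *spine*. The fraction of its updates made at node $j$ converges almost surely to a constant $\mu_j$. For every node $j$,

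$$\limsup_{t\to\infty}\frac1t\sum_{k=1}^t\mathbb E[q_\mu(\phi_k(j))]\le\min_\Theta q_\mu+\kappa\alpha C^2,\tag{2}$$

where $\mu$ and $\kappa<\infty$ depend only on $\mathcal G$, $p$ and $T$.

*Proof:* Fix a closed walk $\omega$ in $\mathcal G$ that has $\ell\le2N-2$ steps and visits all nodes. Call slot $k$ a *renewal* if, during slots $k-\ell,\dots,k$, the network contains just one token and this token follows $\omega$. The token position and the timers are the same at every renewal.

Given that there are $z$ tokens, the expected number in the next slot is at most $(1-p)z+N$. From any state with at most $2N/p$ tokens, a renewal occurs within $T+6N$ slots with probability bounded away from zero. Indeed, one token may walk to the start of $\omega$ and go around it twice, while every other token is lost at its first opportunity. No timer expires in the second lap. By the geometric drift criterion [11], there are infinitely many renewals $k_1<k_2<\cdots$, and their IID spacings $D$ have exponential tails.

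Call the update in slot $k_m-\ell$ the $m$th *anchor*. After slot $k_m$, the token and all local estimates descend from it. The spine is therefore the line of descent through the anchors, and its parts between consecutive anchors are IID. If such a part has $U\le D$ updates, of which $v_j$ are at node $j$, then $\mu_j=\mathbb E[v_j]/\mathbb E[U]$.

Let $\xi_m$ be the input to the $m$th anchor, and let $y$ minimize $q_\mu$. The derivation of [9, eq. (7)] applies to any finite sequence of nodes and gives

$$|\xi_{m+1}-y|^2\le|\xi_m-y|^2-2\alpha\sum_jv_j\big(q_j(\xi_m)-q_j(y)\big)+\alpha^2C^2U^2.$$

Here $(v,U,D)$ is independent of $\xi_m$. Put $\Delta_m=q_\mu(\xi_m)-q_\mu(y)$. Taking expectations and summing yields

$$\limsup_{M\to\infty}\frac1M\sum_{m\le M}\mathbb E[\Delta_m]\le\frac{\alpha C^2\,\mathbb E[U^2]}{2\,\mathbb E[U]}.$$

For $k_m\le k<k_{m+1}$ we have $|\phi_k(j)-\xi_m|\le\alpha C(D+\ell)$. These slots thus contribute at most $D\Delta_m+\alpha C^2D(D+\ell)$ to the total excess cost. The slots from $k_1$ to $t$ lie in the first $t$ cycles, and (2) follows. ■

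The spine is a concatenation of *segments*, each an initial part of the life of one token. If a segment ends at node $j$ in slot $k$, the next one begins there in slot $k+T$. We call the $T-1$ slots in between a *gap*. Node $j$ makes no update during the gap.

*Theorem 5:* Consider any sequence of connected networks, and let $\tau=\lceil(K/N)\Lambda^2\rceil$. If $p\to0$, $p\tau\to0$ and $T>\tau$, then

$$\max_j|N\mu_j-1|\to0.$$

*Proof:* Call a token *regular* if the conclusion of Lemma 3 holds for every stretch of $\tau$ positions of its walk that begins during its life. Since the lifetime is independent of the walk, $\mathbb E[\zeta;\text{not regular}]$ is negligible. We show that the segments are, on average, much longer than $\tau$.

Divide time into blocks of $\tau$ slots, and call the first token born in a block a *leader*. A block contains at most $N$ births and the beginning of at most one segment.

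Suppose that a regular token is born in slot $k$. It visits every node in every $\tau$ consecutive slots of its life, which has two consequences.

- No token is born in $[k+\tau,k+\zeta)$.
- No gap meets the *core* $[k+\tau,k+\zeta-\tau)$, since such a gap would share $\tau$ consecutive slots with the life of the token.

By the second property, once the spine has started, it makes an update in every slot of every core. By the first, a slot belongs to the cores of at most two regular leaders, and the core of leader $m$ ends before leader $m+2$ is born.

Consider the segments that begin before leader $M+1$ is born. There are at most $M$ of them, and they belong to the first $NM$ tokens. Up to a term that is bounded in $M$, their total length $S$ is at least half the sum of $(\zeta-2\tau)^+$ over the regular leaders among the first $M-1$. The strong law for martingale differences gives

$$\liminf_{M\to\infty}\frac SM\ge\frac{1-o(1)}{2p}.$$

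Let a segment have length $l$ and make $v$ visits to $j$. If its token is regular, cutting the walk into stretches of length $\tau$ gives $|Nv-l|\le\eta l+2\tau$. Otherwise $|Nv-l|\le N\zeta$. Sum over the segments, divide by $S$, and apply the strong law to the lifetimes of the tokens that are not regular. For all sufficiently late instances of the sequence, this gives $|N\mu_j-1|\le\eta+5p\tau$. ■

## III. AT AND ABOVE THE THRESHOLD

Throughout this section we assume that

$$T>Nw,\qquad\text{where }w=\lceil\Lambda^2/p\rceil.\tag{3}$$

### A. Rounds

A *round* begins with a birth in an empty network and ends with the first slot after which all tokens have been lost. Let $S_b$ be the number of spine updates in round $b$. Given a set $\mathcal A$ of nodes, let $L_b$ be the number of these made in $\mathcal A$. In the estimates below we take $b>N+2$, so that the spine has started and every node has made an update. All estimates are uniform in $b$.

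*Lemma 6:* a) Given the past, except with negligible probability, a round has at most $N$ tokens and each lives at most $w$ slots. In that case the round is shorter than $T$, each node creates at most one token in it, and it contains at most one segment. In particular, $S_b\le w$.

b) Negligible events contribute negligibly to $\mathbb E[S_b]$, and

$$\lim_{M\to\infty}\frac1M\sum_{b\le M}\big(\mathbb E[L_b]-\mu(\mathcal A)\,\mathbb E[S_b]\big)=0.\tag{4}$$

*Proof:* Let the round have $X$ tokens. If $X>mN$, then token $mN+1$ is born at least $mT$ slots after the first, so the first $mN$ lifetimes sum to at least $mT$. Since $\mathbb E[e^{p\zeta/2}]\le3$ for small $p$,

$$\mathbb P(X>mN)\le\big(3^Ne^{-pT/2}\big)^m.$$

Together with (3) and $\mathbb P(\zeta>w)\le e^{-\Lambda^2}$, this proves a).

The event $X\ge i$ is independent of the $i$th lifetime, so

$$\mathbb E[S_b^2]^{1/2}\le\frac{\sqrt2}{p}\sum_{i\ge1}\mathbb P(X\ge i)^{1/2}=O(N/p).$$

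The first claim in b) follows by the Cauchy–Schwarz inequality. So does (4), because $\sum_{b\le M}L_b/\sum_{b\le M}S_b$ is bounded and tends to $\mu(\mathcal A)$ almost surely. ■

The next lemma gives conditions under which restarts are confined to $\mathcal A$. Put $\mathcal B=\mathcal V\setminus\mathcal A$, with both sets nonempty, and fix an integer $\tau$. A round is *tidy* if it lasts at least $2\tau$ slots, has no update in $\mathcal A$ in its last $2\tau$ slots, and has an update at every node of $\mathcal B$ in its last $\tau$ slots.

*Lemma 7:* Let $p\tau\le f\to0$. Suppose that a token has the following properties, uniformly in its starting node.

(i) Its walk visits all of $\mathcal B$ in its first $\tau$ positions, except with negligible probability.

(ii) If it starts in $\mathcal A$, its walk visits all of $\mathcal A$ in its first $\tau$ positions with probability $1-O(f)$.

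(iii) It visits $\mathcal A$ in the last $2\tau$ slots of its life with probability $O(f)$.

Then, given the past, each round is tidy with probability $1-O(f)$. Moreover, outside a negligible event the following hold.

a) If round $b-1$ is tidy, then all tokens of round $b$ are born in $\mathcal A$.

b) If rounds $b-1$ and $b$ are tidy, then the last spine update before round $b$ is stored in $\mathcal A$ when round $b$ begins.

*Proof:* We may assume that Lemma 6a) applies and that each token visits all of $\mathcal B$ in every $\tau$ consecutive slots of its life.

Let $k_0$ be the first slot of the round, and let $k_1$ be the slot of its first birth in $\mathcal A$, if there is one. With probability $1-O(f)$, the corresponding tokens live at least $\tau$ slots, and the latter visits all of $\mathcal A$ in that time. The round then has no birth in $\mathcal B$ from slot $k_0+\tau$ on, and none in $\mathcal A$ from slot $k_1+\tau$ on.

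For $i=0,1$, let $t_i$ be the first slot from $k_i+\tau$ on into which at most one token survives. Given that at most one of $m\ge1$ tokens survives a slot, the probability that none does is $p/(p+m(1-p))\le p$. Apply (iii) at the stopping times $t_i$. With probability $1-O(f)$, each of them has a survivor that lives at least $2\tau$ further slots and avoids $\mathcal A$ in its last $2\tau$ slots. Take $i=1$ if $k_1$ exists, and $i=0$ otherwise. The survivor at $t_i$ is alone for the rest of the round, so the round is tidy.

Now suppose that round $b-1$ is tidy and ends in slot $k$. In round $b$, births in $\mathcal A$ occur no later than $k-2\tau+T$, and births in $\mathcal B$ occur after $k-\tau+T$. The round begins in $\mathcal A$. At a first birth in $\mathcal B$, some token born in $\mathcal A$ would be alive and would have made at least $\tau$ updates. It would have reset every timer in $\mathcal B$, a contradiction. This proves a).

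If round $b$ is also tidy, it overwrites every estimate in $\mathcal B$. All estimates held at its end then descend from those stored in $\mathcal A$ at its beginning, which proves b). ■

### B. One Remote Node

The next theorem describes the onset of the bias on any network in which one node is sufficiently harder to reach than all the others.

*Theorem 8:* Consider a sequence of connected networks with a distinguished node $0$. Put $h=h_0$ and $H=\max_{j\ne0}H_j$. Suppose that $p\to0$, that (3) holds, and that

$$\frac Hh\,(1+ph)^2\Lambda^4\to0.\tag{5}$$

Then

$$N\mu_0=(1+o(1))\left(1+\frac{pK}{2N}\right)^2.$$

*Proof:* By (5), $H=o(h)$, so Lemma 2a) gives $K=N(2h+1)$. Put

$$\mathcal A=\{0\},\qquad\tau=\lceil H\Lambda^2\rceil,\qquad f=\tau(1+ph)/h.$$

Let $G_r=(I-(1-r)P)^{-1}$ and $g(r)=[G_r]_{00}$. By Lemma 2b), $1-(1-r)\lambda_l=(1-\lambda_l)(1+O(rH))$ for $l\ge2$. Hence, whenever $rH\to0$,

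$$g(r)=\frac1{Nr}+(1+o(1))\frac hN,\qquad[G_r^2]_{00}=\frac1{Nr^2}+O\!\left(\frac{Hh}N\right).\tag{6}$$

Condition (i) of Lemma 7 follows from Lemma 2c), and (ii) is trivial. For (iii), decompose according to the last visit to $0$. Since $[G_p]_{i0}\le g(p)$, the probability in question is at most

$$g(p)\,p\sum_{t<2\tau}\mathbb P_0(R_0>t).$$

A walk from $0$ that is killed with probability $r$ per step makes a geometric number of visits to $0$, with mean $g(r)$. Therefore

$$\frac1{g(r)}=r\sum_{t\ge0}(1-r)^t\,\mathbb P_0(R_0>t).$$

Take $r=1/(2\tau)$, so that $(1-r)^t\ge1/3$ for $t<2\tau$. The probability in (iii) is then at most $6p\tau g(p)/g(r)$, which is $O(f)$ by (6).

For a token born at $0$, let $\tilde L$ be its number of visits to $0$, and let $\tilde S$ be its number of updates up to and including the last such visit. That visit is update $t+1$ with probability $(1-p)^t[P^t]_{00}/g(p)$. By (5) and (6),

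$$\mathbb E[\tilde L]=g(p)\sim\frac{1+ph}{Np},\qquad\mathbb E[\tilde S]=\frac{[G_p^2]_{00}}{g(p)}\sim\frac1{p(1+ph)}.$$

If round $b-1$ is tidy, round $b$ begins with a fresh token at $0$. If rounds $b$ and $b+1$ are tidy as well, Lemma 7 shows that, outside a negligible event, this is the only token of round $b$ and $(L_b,S_b)=(\tilde L,\tilde S)$. The exceptions have probability $O(f)$.

Outside a negligible event, the round contains at most one segment, and each of its tokens makes at most $w$ updates and at most $2\Lambda^2g(p)$ visits to $0$. Thus

$$\mathbb E[L_b]=\mathbb E[\tilde L]\,\big(1+O(f\Lambda^2)\big),\qquad\mathbb E[S_b]=\mathbb E[\tilde S]+O(fw).$$

Condition (5) says that $f\Lambda^2(1+ph)\to0$, so both relative errors vanish. Now (4) gives $\mu_0\sim(1+ph)^2/N$. ■

### C. Capture by a Small Cluster

Let the network consist of a clique $\mathcal A$ of $s=\lfloor N^\sigma\rfloor$ nodes and a clique $\mathcal B$ of $n=N-s$ nodes, joined by one edge, the *bridge*. Let $N\to\infty$, with $\sigma$ and $\gamma$ fixed, and assume that

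$$0\le\sigma<1,\qquad p=N^{-\gamma},\qquad1+\sigma<\gamma<\frac{3+\sigma}2,\qquad T\ge N^3.\tag{7}$$

Then (3) holds for large $N$. Put

$$\tau=\lceil sn\Lambda^2\rceil,\qquad f=p\tau,\qquad\varepsilon=\frac1{pn^2}.$$

By (7), both $f$ and $\varepsilon/f$ are $N^{-\Omega(1)}$, and $\Lambda^2/n=O(f)$.

Let $\mathcal Q$ be either clique, with $m$ nodes, and put $\tau_{\mathcal Q}=\lceil m\Lambda^2\rceil$. A *stay* is a maximal run of consecutive updates in $\mathcal Q$ by one token. We generate each stay with fresh randomness, as an initial part of an infinite walk on $\mathcal Q$ in which the bridge is replaced by a loop. The following facts are read off from $P$.

(F1) The walk on $\mathcal Q$ moves to each other node with probability between $1/m$ and $1/(m-1)$. Hence $\tau_{\mathcal Q}$ consecutive positions cover $\mathcal Q$, except with negligible probability.

(F2) A $P$-walk crosses the bridge out of $\mathcal Q$ with probability at most $1/n$ in its first step, and at most $1/(mn)$ in each later step. Hence, from any position, a stay has at most $\tau_{\mathcal Q}$ further updates with probability $O(f)$. Also, a token enters $\mathcal A$ from $\mathcal B$ at most $2\varepsilon$ times in expectation.

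(F3) A walk in $\mathcal A$ leaves it within two steps with probability at least $1/(sn)$. Hence a stay in $\mathcal A$ has mean length at most $2sn$.

These facts give the hypotheses of Lemma 7. Before reaching a given node of $\mathcal B$, a walk takes on average $O(n)$ steps from $\mathcal B$, and thus has $O(1)$ stays in $\mathcal A$. So $H_j=O(sn)$ for $j\in\mathcal B$, and Lemma 2c) gives (i). Condition (ii) follows from (F1) and (F2). For (iii), a token has $O(1)$ stays in $\mathcal A$ in expectation. It is lost during a given stay, or within $2\tau$ slots after it, with probability $O(f)$.

The main obstacle is that many timers might expire together and release so many tokens that one of them enters $\mathcal A$. The next lemma rules this out.

*Lemma 9:* Under (7), for every fixed $\delta\in(0,1/4)$, round $b$ has more than $N^{3\delta}$ tokens with probability $O(p^2)$.

*Proof:* We bound the births in one clique $\mathcal Q$. By Lemma 6a), we may assume that $m\ge N^\delta$.

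At most $N$ rounds begin in any $T$ slots. Every update stored at the beginning of round $b$ was therefore made in rounds $b-N-1,\dots,b-1$. By Lemma 6a), we may assume that these rounds and round $b$ contain at most $N^5$ updates in all. By (F1), we may also assume that any $\tau_{\mathcal Q}$ consecutive updates of one of their stays cover $\mathcal Q$.

*Step 1: few stays determine the timers.* Let $x_0$ be the slot of the oldest update stored in $\mathcal Q$ when round $b$ begins. Call an update in $\mathcal Q$ *old* if it was made in slot $x_0$ or later, but before round $b$. No stay has more than $\tau_{\mathcal Q}$ old updates, since it would have covered $\mathcal Q$ after $x_0$.

Fix a slot $x$ by its round and its position within that round. Consider the first $r$ stays that are in progress at or after $x$. By (F2), the probability that each has at most $\tau_{\mathcal Q}$ updates from $x$ on is $O(f^r)$. Choose a constant $r$ such that $N^5f^r=O(p^2)$. A union bound over $x$ shows that, with probability $1-O(p^2)$, the old updates belong to at most $r$ stays.

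Similarly, with probability $1-O(p^2)$, at least $r$ of the first $2r$ stays from the beginning of round $b$ are *long*, meaning that they have at least $\tau_{\mathcal Q}$ updates.

*Step 2: coupon collecting.* A *piece* is a run of consecutive updates of one stay. Put $u=(1-\delta)m\log m$. Outside a negligible event, every collection of at most $3r$ pieces from distinct stays in these rounds has the following properties.

- If its total length is at most $u$, it misses some node of $\mathcal Q$.
- If its total length is at least $u-3rm$, it misses at most $m^{2\delta}$ nodes of $\mathcal Q$.

To see this, fix the indices of the stays and the positions of the pieces in their infinite walks. There are $N^{O(1)}$ choices. Reveal the pieces in the order in which the stays begin. When $z$ nodes are still missing, every position other than the first of a piece finds a new node with probability between $z/m$ and $z/(m-1)$.

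The length needed to leave only $z_0$ nodes missing is thus stochastically bounded above and below by sums of independent geometric variables, with at most $3r$ terms changed. The sums have mean $m\log(m/z_0)+O(m)$. By Bernstein's inequality, except with probability $O(me^{-\Omega(z_0)})$, they are within $m$ of their means and no term exceeds $m$. Taking $z_0=\lfloor m^{\delta/2}\rfloor$ and $z_0=\lfloor m^{2\delta}\rfloor$ gives the two properties.

*Step 3: counting births.* Every birth in $\mathcal Q$ begins a stay, so we are done if round $b$ has fewer than $2r$ stays. Otherwise, let $k$ be the slot in which the $2r$th stay begins. Let $k'\le k+\tau_{\mathcal Q}$ be the first slot before which one of the first $2r$ stays has completed $\tau_{\mathcal Q}$ updates. From $k'$ on, the round has no birth in $\mathcal Q$.

For $x\ge k$, let $W(x)$ consist of the updates in $[x-T,x)$ that are old or belong to the first $2r$ stays of round $b$. It is a union of at most $3r$ pieces. The set $W(k)$ contains the latest update before $k$ of every node in $\mathcal Q$, so $|W(k)|>u$ by Step 2.

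For $k\le x<k'$, passing from $W(x)$ to $W(x+1)$ removes at most $r$ old updates and adds at least $r$ updates from long stays. Hence $|W(x)|>u$ throughout this range.

A node that creates a token in $[x,x+m)$ has made no update in $[x+m-T,x)$. The part of $W(x)$ in the latter interval has length at least $u-3rm$. By Step 2, there are at most $m^{2\delta}$ such nodes. Covering $[k,k')$ by intervals of length $m$, we find at most $2r+(\Lambda^2+2)m^{2\delta}$ births in $\mathcal Q$. Adding over the two cliques proves the lemma. ■

*Theorem 10:* On the two-clique network, under (7), $\mu(\mathcal A)\to1$.

*Proof:* We first bound the number of spine updates in $\mathcal B$. By Lemma 7, with probability $1-O(f^2)$, at least one of the pairs of rounds $(b,b+1)$ and $(b+2,b+3)$ consists of two tidy rounds. The spine then passes through an estimate stored in $\mathcal A$ at the beginning of round $b+1$ or $b+3$.

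By Lemma 9 and (F2), some token enters $\mathcal A$ during rounds $b,b+1,b+2$ with probability $O(p^2+N^{3\delta}\varepsilon)$. If none does, every update in $\mathcal A$ during these rounds has its parent in $\mathcal A$. Tracing the spine backwards then gives $S_b=L_b$. Since $wf=O(sn\Lambda^4)$, Lemma 6 yields

$$\mathbb E[S_b-L_b]=O\big(w(f^2+N^{3\delta}\varepsilon)\big)=O\big(sn\Lambda^4(f+N^{3\delta}\varepsilon/f)\big).$$

This is $o(sn)$ if $\delta$ is small enough.

We next bound $S_b$ from below. Put $l=\lfloor sn/4\rfloor$. By Lemma 7 and (F2), with probability at least $3/4-o(1)$, rounds $b-1,b,b+1$ are tidy and the first token of round $b$ stays in $\mathcal A$ for at least $l$ slots. By (F1), we may assume that it covers $\mathcal A$ both in the first $\tau_{\mathcal A}$ and in the last $\tau_{\mathcal A}$ of these $l$ slots.

All tokens of the round are then born in its first $\tau_{\mathcal A}$ slots. All updates stored in $\mathcal A$ at its end were made at least $l-\tau_{\mathcal A}$ slots after its beginning. By Lemma 7b), one of these updates is on the spine, and hence so are all earlier updates of its token. Thus $S_b\ge l-2\tau_{\mathcal A}$, and $\mathbb E[S_b]\ge sn/8$ for large $N$. The theorem follows from (4). ■

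*Corollary 11:* Let $p=N^{-\gamma}$ with $\gamma$ fixed, let $T\ge N^3$, and let $N\to\infty$.

a) If $\gamma>2$, then $\max_j|N\mu_j-1|\to0$ on every sequence of connected networks.

b) If $1<\gamma<2$, there are networks in which $o(N)$ nodes have total weight $1-o(1)$.

c) If $1<\gamma<3/2$, there are networks in which one node has weight $1-o(1)$.

*Proof:* Part a) follows from Theorem 5 and $K/N\le12N^2$. For c), apply Theorem 10 with $\sigma=0$. For the rest of b), take any $\sigma\in(2\gamma-3,\gamma-1)$. ■

## IV. EXAMPLES

Consider first a clique of $n=N-1$ nodes and a further node $0$ joined to $d$ of them. The identity $\mathbb E_0[R_0]=N$ shows that the mean time to reach $0$ is $n^2/d$ from a neighbor. From any other clique node it is $n^2/d+n/d$. Hence $h\sim N^2/d$, while $H=O(N)$.

Let $d=\lfloor N^x\rfloor$ with $0\le x<1$, and let $p=cd/N^2$ with $c>0$ fixed. Then $K\sim2N^{3-x}$, and for timeouts satisfying (3), Theorem 8 gives

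$$N\mu_0\to(1+c)^2.$$

The scale $N/K$ in Theorem 5 is therefore attained for every growth exponent of $K$ in $(2,3]$.

For $d=1$, $p=N^{-\gamma}$ and $T\ge N^3$, Theorem 8 gives $\mu_0\sim N^{3-2\gamma}\to0$ if $3/2<\gamma<2$. Theorem 10 gives $\mu_0\to1$ if $1<\gamma<3/2$. On this network, the exponent for capture by one node is exactly $3/2$.

The two-clique network also arises from the construction used in [9], in which the communication radius is increased until the network is connected. It suffices to place the sensors, in general position, in two tight clusters that are far apart.

Suppose that the sensors in $\mathcal B$ measure $0$ and those in $\mathcal A$ measure an outlying value $y>0$. Take $\Theta=[0,y]$, and let $q_j$ be the Huber loss of the residual with parameter $\beta$, as in [9]. The optimality conditions show that the solution of (1) is at most $\beta s/n$. When $\mu(\mathcal A)>1/2$, they show that the minimizer of $q_\mu$ is at least $y-\beta\mu(\mathcal B)/\mu(\mathcal A)$.

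Under (7), the first value tends to $0$ and the second to $y$. By (2), if $N$ is large and the stepsize is then taken small enough, every node's estimate is close to the outlier most of the time. This happens although, by (F2) and (F3), only a fraction $O(psn)=o(1)$ of all updates are made in $\mathcal A$.

## V. CONCLUSIONS

The return-time constant $K$ in the error bound of MRISM also determines a loss rate up to which timeout recovery is safe. With uniform independent losses and a common long timeout, the weights remain nearly uniform up to $p\approx N/K$, apart from a logarithmic factor. On networks with one sufficiently remote node, the bias begins at that scale. Over all networks, the critical loss rate is $N^{-2+o(1)}$, and lengthening the timeout does not prevent the capture that can occur above it.

Three questions remain open: whether the logarithmic factor in Theorem 5 is needed, what happens for short timeouts, and whether some other network allows capture by one node when $3/2<\gamma<2$.
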